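# A Variance–Variation Principle for Adversarial Deep Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** To first order, two-budget adversarial training charges a hedge for the dispersion $\sigma$ of its loss and for the sensitivity $\Upsilon$ of that loss to path perturbations. We ask whether a self-financing hedge can make both small. For Lipschitz claims on a one-dimensional diffusion it cannot: as $\sigma\to0$, the product $\sigma\Upsilon$ stays above an explicit constant, however often one trades. The two budgets therefore act multiplicatively. With frequent trading, a Kullback–Leibler budget $\tau$ and a small $\infty$-Wasserstein budget $\varepsilon$, the optimal robust value is asymptotic to $(\frac83A^3\varepsilon^2\tau)^{1/4}$, where $A$ is a moment of the option's gamma. Either budget alone costs a vanishing fraction of this amount. For Wasserstein orders $2\le p<\infty$ we obtain the same rate and explicit two-sided constants, which differ by less than 10% for an at-the-money Bachelier call. The main difficulty is that the adversary knows the whole path and alters the inputs of the hedge. The classical no-trade band is vulnerable to this foresight. We show that a band with a logarithmic barrier removes the vulnerability.

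## 1 Introduction

A deep hedge maps observed prices to positions (Buehler et al., 2019). An adversary who perturbs a trajectory thus changes both the prices at which trades are executed and the trades themselves. Under a Wasserstein constraint, the perturbation at one date may also depend on every later price.

Schneider et al. (2026) combine such perturbations with a reweighting of scenarios. For a fixed hedge and small budgets, they show that the worst-case loss exceeds the nominal loss by approximately
$$\varepsilon\,\Upsilon+\sqrt{2\tau}\,\sigma. \tag{1}$$
Here $\varepsilon$ is the transport budget and $\tau$ the Kullback–Leibler (KL) budget. The two terms penalize the *variation* and the *variance* of the loss, and they appear to be separate. However, a single trading strategy determines both. This raises two questions: *how small can a hedge make variance and variation simultaneously*, and *what do the two budgets cost once the hedge is optimized?* Our contributions are as follows.

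**A variance–variation principle.** As the hedging error vanishes, $\sigma\Upsilon\ge A^{3/2}/\sqrt{12}-o(1)$, uniformly in the number of trading dates. The constant is sharp for $p=\infty$.

**A product law for the robust value.** We determine the asymptotics of the full robust problem, without linearizing it and without assuming that $\tau$ is small. Its value has order $\varepsilon^{1/2}\tau^{1/4}$. The interaction of the budgets, which is absent from (1), becomes the leading term under frequent trading.

**A hedge that neutralizes foresight.** Expected turnover is a lower bound on $\Upsilon$. In the local hedging problem, the sensitivity of the classical no-trade band exceeds its turnover by a factor of at least $\sqrt2$. We close this gap by trading at a speed inversely proportional to the distance from the edge of the band.

The closest sensitivity results are those of Sauldubois and Touzi (2024), who optimize a two-date hedge against ordinary and adapted Wasserstein perturbations. They report a substantial gap between the two. For $p=\infty$, our results show that non-anticipating attacks are asymptotically as strong as all others. Our lower bounds adapt the shadow prices of transaction-cost theory (Kallsen and Muhle-Karbe, 2015). The upper bounds need a different construction, because transaction costs do not alter what the hedger observes. Appendix A discusses further work.

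## 2 Deep Hedging with Frequent Trading

Let $W$ be a Brownian motion on the Wiener space $(\Omega,(\mathcal F_t)_{t\le1},\mathbb P)$, and let $dS_t=\varsigma(S_t)\,dW_t$ with $S_0$ fixed. The claim pays $\Phi(S_1)$. Write
$$u(t,x)=\mathbb E[\Phi(S_1)\mid S_t=x],\qquad \Delta=u_x,\qquad\Gamma=u_{xx}.$$
A subscript $t$ on $\Delta$ or $\Gamma$ denotes evaluation at $(t,S_t)$. The following condition is in force throughout.

**Assumption 2.1 (Reference model).** The function $\varsigma$ is $C^1$, bounded, bounded away from zero, and has bounded derivative. The payoff $\Phi$ is Lipschitz and not affine. The function $u$ is smooth for $t<1$, and
$$|\partial_t^i\partial_x^ku|\le C(1-t)^{(1-2i-k)/2},\qquad 1\le 2i+k\le4 .$$

For constant $\varsigma$, the bounds hold for every Lipschitz payoff, as one sees by differentiating the Gaussian kernel. For smooth local volatilities they are the usual parabolic estimates. Our constants are expressed through
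$$I=\int_0^1|\Gamma_t|^{4/3}\,d\langle S\rangle_t,\qquad A=\mathbb E I,\qquad A_q=(\mathbb E I^q)^{1/q}.$$
Under Assumption 2.1, $I$ is bounded and $A>0$.

### 2.1 Trajectories and Hedges

Trading takes place at the dates $j/T$. The trajectory $X=(S_{j/T})_{j=0}^T$ has law $\mu_T$ on $\mathbb R^{T+1}$. We use the norm $\|x\|=\max_j|x_j|$, whose dual is $\|\cdot\|_1$. This is the path metric of Schneider et al. (2026) for one asset and unit weights.

A *hedge* $\delta$ consists of Borel functions $\delta_j(x_0,\dots,x_j)$ of at most linear growth. This class contains all ReLU networks. The loss of a hedge is
$$L_\delta(x)=\Phi(x_T)-u(0,S_0)-\sum_{j=0}^{T-1}\delta_j(x_{0:j})(x_{j+1}-x_j).$$
A hedge is *regular* if every $\delta_j$ is differentiable $\mu_T$-almost everywhere with square-integrable gradient. For regular hedges and $1\le q<\infty$, the two coefficients in (1) are
$$\sigma(\delta)=\big(\operatorname{Var}L_\delta(X)\big)^{1/2},\qquad \Upsilon_q(\delta)=\big(\mathbb E\|\nabla L_\delta(X)\|_1^q\big)^{1/q}.$$

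### 2.2 Two-Budget Robust Value

Let $p\in(1,\infty]$ and $1/p+1/q=1$.

**Definition 2.2 (Two-budget ambiguity set).** The set $\mathcal B_{\varepsilon,\tau}(\mu_T)$ consists of the laws of all random vectors $\widehat X$ that can be coupled with some $X'$ so that
$$\mathrm{KL}(\operatorname{Law}(X')\,|\,\mu_T)\le\tau,\qquad \big\|\,\|\widehat X-X'\|\,\big\|_{L^p}\le\varepsilon .$$

For finite $p$ this is the set of Schneider et al. (2026) with the KL divergence (Appendix B.1). No causality is imposed on the coupling.

Let $\ell$ be an optimized certainty equivalent (OCE) loss, that is, a convex nondecreasing function with $\ell(0)=0$ and $\ell(y)\ge y$. The optimal robust value is
$$V_T(\varepsilon,\tau)=\inf_{\delta,\ m\in\mathbb R}\ \sup_{\eta\in\mathcal B_{\varepsilon,\tau}(\mu_T)}\mathbb E_\eta\big[m+\ell(L_\delta-m)\big].$$
Taking $\eta=\mu_T$ shows that $V_T\ge0$.

## 3 Variance, Variation, and the Cost of Two Budgets

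### 3.1 Sensitivity and Turnover

We first identify the part of the gradient that can be exploited without foresight. The observation is elementary, and a related formula appears in Bartl and Wiesel (2023, Corollary 2.7).

**Proposition 3.1 (Turnover identity).** *For every regular hedge and $1\le j<T$,*
$$\mathbb E[\partial_jL_\delta(X)\mid\mathcal F_{j/T}]=\delta_j-\delta_{j-1}.$$
*In particular, $\Upsilon_q(\delta)\ge\mathbb E\sum_{j=1}^{T-1}|\delta_j-\delta_{j-1}|$.*

The rest of the gradient has conditional mean zero, but it still contributes to $\Upsilon_q$. Controlling this remainder is the main task of the paper.

### 3.2 The Variance–Variation Frontier

Let $U_T(s)$ be the infimum of $\Upsilon_q(\delta)$ over regular hedges with $\sigma(\delta)\le s$, where $\inf\emptyset=\infty$.

**Theorem 3.2 (Variance–variation principle).** *Let $1\le q<\infty$.*

*(i) Uniformly over the number of dates,*
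$$\liminf_{s\to0}\ \inf_T\ s\,U_T(s)\ge\frac{A^{3/2}}{\sqrt{12}}.$$

*(ii) If $s\to0$ and $Ts^2\to\infty$, then*
$$\limsup\ s\,U_T(s)\le\frac{A^{1/2}A_q}{\sqrt{12}}.$$

*For $q=1$ the two constants coincide.*

### 3.3 The Robust Value

Minimizing (1) along this frontier suggests a value of order $\varepsilon^{1/2}\tau^{1/4}$. This is only a heuristic, because (1) concerns a fixed hedge and small $\tau$. The next theorem confirms it for the exact problem.

**Theorem 3.3 (Product law).** *Fix $\tau>0$.*

*(i) For every $p\in(1,\infty]$ and every OCE loss,*
$$\liminf_{\varepsilon\to0}\ \inf_T\ \frac{V_T(\varepsilon,\tau)}{\sqrt\varepsilon}\ge\Big(\frac83A^3\tau\Big)^{1/4}.$$
*This bound is achieved by non-anticipating attacks that do not depend on the hedge.*

*(ii) Let $p\in[2,\infty]$, let $\ell$ be Lipschitz, and let $\varepsilon\to0$ with $T\varepsilon\to\infty$. Then $V_T(\varepsilon,\tau)=O(\sqrt\varepsilon)$. If $\ell$ is also differentiable at $0$, then*
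$$\limsup\frac{V_T(\varepsilon,\tau)}{\sqrt\varepsilon}\le\Big(\frac83A\,A_q^2\,\tau\Big)^{1/4},$$
*so that for $p=\infty$*
$$\boxed{\,V_T(\varepsilon,\tau)\sim\Big(\tfrac83A^3\Big)^{1/4}\varepsilon^{1/2}\tau^{1/4}.\,}$$

The explicit upper bound covers the expected loss and OCE losses smoothed at the origin. For Conditional Value at Risk (CVaR), the theorem gives the exact order $\sqrt\varepsilon$.

**Corollary 3.4 (Complementarity).** *Under all the conditions of Theorem 3.3(ii),*
$$\frac{V_T(\varepsilon,0)+V_T(0,\tau)}{V_T(\varepsilon,\tau)}\to0 .$$

The attack behind part (i) explains this effect. Transport adds a small, rapidly oscillating term that changes the realized volatility. On its own, this term would create a drift from which the hedger could profit. Reweighting removes that drift, and the result is a martingale with a different volatility.

## 4 The Logarithmic-Barrier Hedge

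Over a short time interval the price function is nearly quadratic. We therefore first hedge a parabola and then assemble the local solutions.

**Local step: Hedging a parabola.** For $w\in\mathbb R^{n+1}$ and non-anticipative $z_0=w_0,z_1,\dots,z_{n-1}$, let
$$Q(w)=\tfrac12(w_n-w_0)^2-\sum_{j=0}^{n-1}(z_j-w_0)(w_{j+1}-w_j).$$
In this step, expectations refer to $w_j=W_{j/n}$. The classical band obtains $z_j$ by projecting $z_{j-1}$ onto $[w_j-a,w_j+a]$.

**Proposition 4.1 (The classical band is exposed to foresight).** *For every $a>0$ and every $n$, the classical band satisfies*
$$\mathbb E\|\nabla Q\|_1\ge\sqrt2\ \mathbb E\sum_{j=1}^{n-1}|z_j-z_{j-1}|.$$

We replace the projection by a repelling force. For $c>0$ and $r\in(\frac12,1)$, let
$$b(y)=\frac{2cy}{1-y^2}\qquad(|y|\le r),$$
and continue $b$ by its tangent lines outside $[-r,r]$. On $[-r,r]$, this is the derivative of the barrier $-c\log(1-y^2)$. For $na^2\ge b'(r)$, the *barrier rule of half-width $a$* is
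$$y_j=\frac{w_j-z_{j-1}}a,\qquad z_j=z_{j-1}+\frac{b(y_j)}{na}. \tag{2}$$

**Theorem 4.2 (Accuracy and sensitivity of the barrier rule).** *For every $\iota>0$ there are $c$, $r$ and $a_0>0$ with the following property. For each $a\in(0,a_0]$ and all sufficiently large $n$,*
$$\mathbb EQ=\frac12,\qquad \operatorname{Var}Q\le(1+\iota)\frac{a^2}3,\qquad \mathbb E\|\nabla Q\|_1\le\frac{1+\iota}{2a}.$$

Up to negligible terms, $Q$ equals $a$ times the turnover, minus the saving from trading before the edge is reached. Each partial derivative of the turnover has the sign of the current trade, so foresight does not help in attacking it. The saving accrues at a rate equal to the trading speed times the distance to the edge. Near the edge, the logarithmic barrier keeps this product almost constant, which makes the saving almost insensitive to the path.

**Global step: Assembling the hedge.** Fix $\iota>0$ and $\theta\in(0,\frac12)$. On $[0,1-\theta]\times\mathbb R$, the pair $(\varsigma,\Gamma)$ stays in a compact subset of $(0,\infty)\times\mathbb R$. Hence there are finitely many $\alpha_i>0$ and a partition of unity $\chi_i$, smooth in $(\varsigma,\Gamma)$, such that
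$$\max\big\{\varsigma^4\Gamma^2\alpha_i^2,\ \varsigma|\Gamma|/\alpha_i\big\}<\varsigma^2|\Gamma|^{4/3}+\iota\quad\text{wherever }\chi_i>0. \tag{3}$$
Indeed, the choice $\alpha=|\Gamma|^{-1/3}/\varsigma$ works near any point with $\Gamma\ne0$, and $\alpha=1$ works near $\Gamma=0$. Fix $a$ with $a\max_i\alpha_i\le a_0$. Let $z^i$ and $Q^i$ belong to the barrier rule of half-width $a\alpha_i$.

> **Algorithm 1: Logarithmic-barrier hedge at scale $h$**
>
> 1. Set $n=\lceil Th^2/a^2\rceil$, $\lambda=n/T$, $N=\lfloor(1-\theta)/\lambda\rfloor$ and $t_k=k\lambda$.
> 2. For each block $k<N$, evaluate $\varsigma,\Delta,\Gamma,\chi_i$ at $(t_k,x_{kn})$. Set $w^k_j=(x_{kn+j}-x_{kn})/(\varsigma\sqrt\lambda)$ for $0\le j\le n$, and hold
> $$\delta_{kn+j}=\Delta+\Gamma\varsigma\sqrt\lambda\sum_i\chi_i\,z^i_j(w^k),\qquad 0\le j<n.$$
> 3. Set $\lambda'=\lceil\sqrt\theta\,h^2T\rceil/T$. Reset the position to the current delta at $t_N$ and at each later date of the form $1-l\lambda'$, $l\ge1$. Do not trade between these dates.

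For Theorem 3.3, we take $h$ of order $\sqrt\varepsilon$ and add a position of order $h$ that offsets the randomness of $I$.

## 5 Worked Example

Consider an at-the-money call with $\varsigma\equiv1$. A Gaussian integral gives
$$\mathbb E\,\Gamma_{1-s}^{4/3}=\tfrac{\sqrt3}2(2\pi)^{-2/3}s^{-1/6}(1-s/4)^{-1/2}.$$
Let $c_\pm=\int_0^1s^{\pm1/6}(1-s/4)^{-1/2}ds$. The binomial series yields $c_-\approx1.278$ and $c_+\approx0.924$, so $A\approx0.325$. In the regime of Theorem 3.3(ii), with $p=\infty$ and $\ell$ differentiable at $0$, the value is therefore approximately $0.55\,\varepsilon^{1/2}\tau^{1/4}$.

The conditional mean of $\int_t^1\Gamma_s^{4/3}ds$ is largest when $S_t$ equals the strike. By scaling, it then equals $A(1-t)^{1/3}$. Therefore
$$\mathbb EI^2\le2A\int_0^1(1-t)^{1/3}\,\mathbb E\Gamma_t^{4/3}\,dt=2A^2c_+/c_-<1.45\,A^2.$$
For $p=2$, the exponent used in the experiments of Schneider et al. (2026), the two constants in Theorem 3.3 thus differ by a factor below $1.45^{1/4}<1.10$.

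## 6 Conclusion

Self-financing links the two penalties of adversarial training: a small hedging error forces a large path sensitivity. Under frequent trading, this turns an additive expansion into a product law. A logarithmic barrier attains the optimal constant against bounded perturbations, even when they are chosen with knowledge of the future.

**Limitations and Future Research.** For finite $p$, we bracket the constant but do not determine it. For CVaR we obtain only the order, and the upper bound on the robust value does not cover $p<2$. The reference law is that of a one-dimensional martingale diffusion, so sampling error is not addressed. The sign argument for the barrier rule is also one-dimensional. Whether foresight remains worthless with several assets is open.

## Appendix A: Extended Related Work

*Distributional sensitivity and hedging.* The two terms in (1) go back to Bartl et al. (2021) and Lam (2016). He et al. (2025) use the transport term to train hedges. Sauldubois and Touzi (2024) and Sauldubois (2026) minimize Wasserstein sensitivities over hedges on two dates. Jiang and Obłój (2024) obtain continuous-time sensitivities for causal couplings with costs on increments. These expansions are linear in the transport radius. Feng and Schlögl (2018) observe that divergence ambiguity alone creates no risk for a continuously rebalanced hedge. We know of no earlier high-frequency asymptotics for the optimized two-budget problem with unrestricted couplings.

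*Transaction costs and tracking.* The band width proportional to $|\Gamma|^{-1/3}$ in price units and the exponent $4/3$ are due to Whalley and Wilmott (1997). The trade-off between tracking error and trading effort is studied by Fukasawa (2014) and Cai et al. (2017), and the cubic shadow price of Appendix C.2 follows Kallsen and Muhle-Karbe (2015). Our constant is the one formally predicted by a cost of $\varepsilon$ per share: minimizing the Whalley–Wilmott premium $(9\gamma\varepsilon^2/32)^{1/3}A$ plus $\tau/\gamma$ over the risk aversion $\gamma$ gives $(\frac83A^3\varepsilon^2\tau)^{1/4}$. What is new is that this amount suffices against an anticipating adversary who controls the inputs of the hedge.

*Band strategies.* Cai and Fukasawa (2016) allow trading inside the band under transaction costs. Imaki et al. (2021) and Arzel and Lehdili (2026) build classical bands into hedging networks. Proposition 4.1 and Theorem 4.2 suggest using a barrier layer instead when the network is trained adversarially.

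## Appendix B: Technical Assumptions and Definitions

### B.1 Coupling Form of the Ambiguity Set

Schneider et al. (2026) require couplings $\pi,\pi'$ with $\pi_1=\mu_T$, $\pi_2'=\eta$, $\mathrm{KL}(\pi'|\pi)\le\tau$, and transport cost at most $\varepsilon^p$ under $\pi'$. By data processing, $\pi'$ then satisfies Definition 2.2. Conversely, given $(X',\widehat X)$ with law $\pi'$, attach the conditional law of $\widehat X$ given $X'$ to $\mu_T$ to obtain $\pi$.

Let $\mathcal N$ be the set of laws $\nu$ on $\Omega$ with $\mathrm{KL}(\nu|\mathbb P)\le\tau$. Every admissible law of $X'$ lifts to $\mathcal N$ through its density. We may therefore write an attack as $\widehat X=X+v$ on an extension of $(\Omega,\nu)$, where $e=\|v\|$ has $L^p$-norm at most $\varepsilon$.

### B.2 Uniformity over Reweightings

We use the entropy inequality
$$\mathbb E_\nu Z\le\kappa^{-1}\big(\tau+\log\mathbb E\exp(\kappa Z)\big),\qquad\nu\in\mathcal N,\ \kappa>0. \tag{4}$$
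Applied to $Z^2$, it bounds $\|Z\|_{L^2(\nu)}$ by a constant times the sub-Gaussian norm of $Z$ under $\mathbb P$. Call a family $(Z_h)$ *tame* if $\limsup_{h\to0}\mathbb E\exp(\kappa|Z_h|)<\infty$ for every $\kappa>0$.

**Lemma B.1.** *Let $(Z_h)$ be tame.*

*(a) If $Z_h\to0$ in $\mathbb P$-probability, then $\sup_{\nu\in\mathcal N}\mathbb E_\nu|Z_h|\to0$.*

*(b) $\lim_{R\to\infty}\limsup_{h\to0}\sup_{\nu\in\mathcal N}\mathbb E_\nu(|Z_h|-R)_+=0$.*

*Proof.* In case (a), $\mathbb E\exp(\kappa|Z_h|)\to1$. In case (b), $\mathbb E\exp(\kappa(|Z_h|-R)_+)\le1+\exp(-\kappa R)\,\mathbb E\exp(\kappa|Z_h|)$. By (4), both limits are at most $\tau/\kappa$ for every $\kappa$. ∎

We also use the John–Nirenberg inequality (Kazamaki, 1994, Chapter 2). If a continuous martingale $M$ with $M_0=0$ satisfies $\mathbb E[\langle M\rangle_1-\langle M\rangle_\varrho\mid\mathcal F_\varrho]\le d^2$ for all stopping times $\varrho\le1$, then $\mathbb E\exp(|M_1|/(8d))\le2$.

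## Appendix C: Proofs

We begin with the local problem and the lower bounds. We then estimate the loss of Algorithm 1 and deduce the upper bounds.

### C.1 Turnover and the Local Problem

**Proof of Proposition 3.1.** Differentiation gives
$$\partial_jL_\delta=\delta_j-\delta_{j-1}-\sum_{i\ge j}\partial_j\delta_i\,(X_{i+1}-X_i).$$
Since $\partial_j\delta_i$ is $\mathcal F_{i/T}$-measurable and square-integrable, the sum has conditional mean zero. ∎

The same calculation shows that $\mathbb E[\partial_jQ\mid w_{0:j}]=z_j-z_{j-1}$ for $1\le j<n$. Put $\mathfrak s_j=\operatorname{sign}(z_j-z_{j-1})$ for these $j$, and $\mathfrak s_0=\mathfrak s_n=0$. Then
$$\mathbb E\langle\nabla Q,\mathfrak s\rangle=\mathbb E\sum_{j=1}^{n-1}|z_j-z_{j-1}|. \tag{5}$$

**Proof of Proposition 4.1.** Let $\xi,\xi'$ be independent $N(0,1/n)$ variables. Given the past, the purchase at date $j$ has the law of $(\xi-d)_+$ for some $d\ge0$. The Gaussian hazard rate is increasing, so conditionally on being positive this purchase is stochastically smaller than $|\xi|$. The same holds for sales. With $\pi_j=\mathbb P(\mathfrak s_j\ne0)$, we obtain $\mathbb E|z_j-z_{j-1}|\le\pi_j\mathbb E|\xi|$.

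Suppose that a trade occurs at date $j$ and the next price move has the same sign. Then $\partial_jz_j=1$ and $\partial_jz_i=0$ for $i>j$, so
$$\mathfrak s_j\partial_jQ=|z_j-z_{j-1}|-|w_{j+1}-w_j|.$$
The negative part therefore satisfies
$$\mathbb E(\mathfrak s_j\partial_jQ)_-\ge\pi_j\mathbb E(\xi'-|\xi|)_+=\tfrac12(\sqrt2-1)\,\pi_j\mathbb E|\xi|.$$
Combine this with $|\partial_jQ|\ge\mathfrak s_j\partial_jQ+2(\mathfrak s_j\partial_jQ)_-$ and (5). ∎

For the barrier rule, summation by parts gives the exact identity
$$Q=\tfrac12a^2y_n^2+\frac1n\sum_{j=1}^{n-1}F_n(y_j),\qquad F_n(y)=yb(y)-\frac{b(y)^2}{2na^2}. \tag{6}$$
Write $\rho_j=b'(y_j)/(na^2)\in[0,1]$. Differentiating (2) gives
$$\nabla z_j=(1-\rho_j)\nabla z_{j-1}+\rho_j\nabla w_j. \tag{7}$$
Thus $\nabla z_j$ is a probability vector and $\|\nabla y_j\|_1\le2/a$.

**Lemma C.1 (Regularity uniform in $n$).** *Let $|w|_\circ=\max_j|w_j-w_0|$. Then $|z_j-w_0|\le|w|_\circ$, and with $C$ depending only on $a$ and $b$,*
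$$|Q(w)|\le C|w|_\circ^2,\qquad\|\nabla Q(w)\|_1\le C|w|_\circ,$$
$$\|\nabla Q(w)-\nabla Q(\tilde w)\|_1\le C(1+|w|_\circ)\|w-\tilde w\|.$$

*Proof.* Since $0\le b(y)/y\le na^2$, the point $z_j$ is a convex combination of $z_{j-1}$ and $w_j$. This proves the first claim and gives $|y_j|\le2|w|_\circ/a$.

The function $b'$ is Lipschitz and is constant outside $[-r,r]$. Hence $F_n'$ is Lipschitz uniformly in $n$, with $F_n(0)=F_n'(0)=0$. Moreover, $|\rho_j(w)-\rho_j(\tilde w)|\le C\|w-\tilde w\|/n$. Summing these differences in (7) yields $\|\nabla z_j(w)-\nabla z_j(\tilde w)\|_1\le C\|w-\tilde w\|$. The three estimates now follow from (6). ∎

**Proof of Theorem 4.2.**

*Mean and variance.* Itô's formula gives $Q-\frac12=\int_0^1(W_t-z_{\lfloor nt\rfloor})\,dW_t$. Therefore $\mathbb EQ=\frac12$ and
$$\operatorname{Var}Q\le\frac{a^2}n\sum_{j=1}^n\mathbb Ey_j^2. \tag{8}$$

*Sign of the gradient.* Let $\zeta(y)=(1-|y|)|b(y)|$, so that $yb(y)=|b(y)|-\zeta(y)$. By (6), $Q=H+R$ with
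$$H=\frac1n\sum_{j=1}^{n-1}|b(y_j)|,\qquad R=\tfrac12a^2y_n^2-\frac1n\sum_{j=1}^{n-1}\Big(\zeta+\frac{b^2}{2na^2}\Big)(y_j).$$
Almost surely no $y_j$ vanishes, and $\mathfrak s_j=\operatorname{sign}y_j$ for $1\le j<n$. For these $j$, (7) gives
$$\partial_jH=a\rho_j\Big(\mathfrak s_j-\sum_{j<i<n}\mathfrak s_i\,\rho_i\prod_{j<l<i}(1-\rho_l)\Big).$$
The weights in the inner sum are nonnegative and total at most one. Hence $\mathfrak s_j\partial_jH\ge0$, whatever the path does after date $j$. Similarly, $|\partial_0H|\le a$ and $\partial_nH=0$. It follows that $\|\nabla H\|_1\le a+\langle\nabla H,\mathfrak s\rangle$, and thus
$$\|\nabla Q\|_1\le a+\langle\nabla Q,\mathfrak s\rangle+2\|\nabla R\|_1.$$
Using (5) and $\|\nabla y_j\|_1\le2/a$, we obtain
$$a\,\mathbb E\|\nabla Q\|_1\le a^2(1+4\mathbb E|y_n|)+\frac1n\sum_{j=1}^{n-1}\mathbb E\Big(|b|+4|\zeta'|+\frac{4|bb'|}{na^2}\Big)(y_j). \tag{9}$$

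*Averaging.* With $y_0=0$, the sequence $(y_j)$ is the Euler scheme on $[0,a^{-2}]$ for the diffusion with unit volatility and Lipschitz drift $-b$. It converges in $L^2$ as $n\to\infty$. Because $b'\ge2c$, two copies of this diffusion driven by the same noise contract exponentially. Its law therefore converges in the 2-Wasserstein distance to the invariant law
$$\mathsf m(dy)=\mathcal Z^{-1}\varpi(y)\,dy,\qquad\varpi(y)=\exp\Big(-2\int_0^yb\Big),\qquad\mathcal Z=\int\varpi.$$
The functions $|b|$ and $|\zeta'|$, the latter extended continuously at $0$, are Lipschitz. Let $n\to\infty$ and then $a\to0$. The average in (8) tends to $\int y^2d\mathsf m$, and the right side of (9) tends to $\int(|b|+4|\zeta'|)\,d\mathsf m$.

*Choice of the barrier.* On $[-r,r]$ we have $\varpi=(1-y^2)^{2c}$ and $\zeta=2c|y|/(1+|y|)$, so $|\zeta'|\le2c$.

For $y\ge r$, use $(1-r)b'(r)\le2b(r)$ and $(y-r)b'(r)=b(y)-b(r)$ to get
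$$|\zeta'(y)|\le b(y)+|1-y|\,b'(r)\le3b(y).$$
Since $b\varpi=-\varpi'/2$, we have $\int|b|\varpi=1$ and $\int_{|y|>r}|b|\varpi=(1-r^2)^{2c}$. Consequently,
$$\int(|b|+4|\zeta'|)\,d\mathsf m\le8c+\frac{1+12(1-r^2)^{2c}}{\mathcal Z}.$$
For $|y|>r$, we also have $\varpi(y)\le\exp(-2b(r)(|y|-r))$, and $b(r)\to\infty$ as $r\to1$. Let first $r\to1$ and then $c\to0$. Then $\mathcal Z\to2$, $\int y^2d\mathsf m\to\frac13$, and the last displayed bound tends to $\frac12$. This proves the theorem. ∎

### C.2 Lower Bounds

Fix $\theta>0$ and put $\gamma_t=\Gamma_t^{1/3}\mathbf 1_{t\le1-\theta}$, using the real cube root. Let
$$I^\theta=\int_0^1\gamma^4\,d\langle S\rangle,\qquad A^\theta=\mathbb EI^\theta .$$
Then $\Gamma\gamma=\gamma^4$ and $A^\theta\uparrow A$ as $\theta\downarrow0$. We take $\theta$ small enough that $A^\theta>0$.

For $h>0$, let $Y$ be the process $h^{-1}\int\gamma\,dS$ reflected in $[-1,1]$, started at $0$. Set $v=f(Y)$, where $f(y)=(3y-y^3)/2$. Then $|v|\le1$. Since $f'(\pm1)=0$, the reflection terms vanish in Itô's formula, and
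$$dv=h^{-1}\gamma f'(Y)\,dS-\beta\,d\langle S\rangle,\qquad\beta=\frac{3\gamma^2Y}{2h^2}. \tag{10}$$

**Lemma C.2 (Averaging).** *As $h\to0$, the following limits hold boundedly and in probability:*
$$\int_0^1\gamma^4f'(Y)\,d\langle S\rangle\to I^\theta,\qquad h^4\int_0^1\beta^2\,d\langle S\rangle\to\tfrac34I^\theta.$$

*Proof.* Let $\varphi$ be continuous with mean $\bar\varphi$ on $[-1,1]$, and let $\psi'(y)=2\int_{-1}^y(\varphi-\bar\varphi)$. Then $\psi'(\pm1)=0$, so for every $t$
$$\int_0^t(\varphi(Y)-\bar\varphi)\gamma^2\,d\langle S\rangle=h^2\big(\psi(Y_t)-\psi(0)\big)-h\int_0^t\psi'(Y)\gamma\,dS\to0$$
in $L^2$. The process $\gamma^2$ is continuous on $[0,1-\theta]$ and does not depend on $h$. Approximating it by step functions allows us to insert a second factor $\gamma^2$ on the left. Finally, $f'$ has mean $1$ and $\frac94y^2$ has mean $\frac34$. ∎

**Proof of Theorem 3.2(i).** Let $\delta$ be regular with $\sigma(\delta)\le s$, and view it as a step process. Sample $v$ at the trading dates. Proposition 3.1, the identity $\partial_TL_\delta=\Phi'(S_1)-\delta_{T-1}$, and summation by parts give
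$$\Upsilon_q(\delta)\ge\mathbb E\langle\nabla L_\delta,v\rangle\ge-\operatorname{Lip}\Phi-\mathbb E\int\delta\,dv=-\operatorname{Lip}\Phi+\mathbb E\int\delta\beta\,d\langle S\rangle.$$
Differentiating the pricing equation $u_t+\frac12\varsigma^2u_{xx}=0$ shows that
$$d\Delta_t=\Gamma_t\,dS_t-\Gamma_t\,\varsigma\varsigma'(S_t)\,dt. \tag{11}$$
The product rule for $\Delta v$ on $[0,1-\theta]$ and Lemma C.2 yield
$$\mathbb E\int\Delta\beta\,d\langle S\rangle=\frac1h\,\mathbb E\int\gamma^4f'(Y)\,d\langle S\rangle+O(1)=\frac{A^\theta+o(1)}h.$$
Since $\sigma(\delta)^2=\mathbb E\int(\Delta-\delta)^2d\langle S\rangle$, the Cauchy–Schwarz inequality gives
$$\Upsilon_q(\delta)\ge\frac{A^\theta+o(1)}h-\frac s{h^2}\Big(\tfrac34A^\theta+o(1)\Big)^{1/2}.$$
The error terms depend on neither $T$ nor $\delta$. With $h=s\sqrt{3/A^\theta}$, we obtain $s\Upsilon_q(\delta)\ge(A^\theta)^{3/2}/\sqrt{12}-o(1)$. Let $\theta\to0$. ∎

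**Proof of Theorem 3.3(i).** Choose $h_0$ with $h_0^4>3A^\theta/(8\tau)$, and let $h=h_0\sqrt\varepsilon$. Define
$$M=S+\varepsilon v,\qquad \vartheta=\frac{\varepsilon\beta\,\varsigma(S)}{1+\varepsilon h^{-1}\gamma f'(Y)}.$$
For small $\varepsilon$, the process $\vartheta$ is bounded uniformly in $\varepsilon$. Let $\nu$ be the Girsanov measure under which $W^\nu=W-\int\vartheta\,dt$ is a Brownian motion. By (10),
$$dM=\big(1+\varepsilon h^{-1}\gamma f'(Y)\big)\varsigma(S)\,dW^\nu,\qquad|M-S|\le\varepsilon.$$

*Feasibility.* Let $\tilde S$ solve the reference equation driven by $W^\nu$. Gronwall's inequality gives $\mathbb E_\nu\sup_t|M_t-\tilde S_t|^2=O(\varepsilon)$. Hence $\mathbb E_\nu I^\theta\to A^\theta$. The entropies of the measures $\nu$ are bounded, so Lemma B.1(a), with a larger budget if necessary, transfers Lemma C.2 to $\nu$. Therefore
$$\mathrm{KL}(\nu|\mathbb P)=\tfrac12\,\mathbb E_\nu\int\vartheta^2dt\to\frac{3A^\theta}{8h_0^4}<\tau.$$
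For small $\varepsilon$ and every $T$, the $\nu$-law $\eta$ of $(M_{j/T})_j$ thus belongs to $\mathcal B_{\varepsilon,\tau}(\mu_T)$.

*Value.* Every hedge has zero expected gain under $\eta$, and $m+\ell(L_\delta-m)\ge L_\delta$. Itô's formula for $u(t,M_t)$ gives
$$
\begin{aligned}
V_T(\varepsilon,\tau)&\ge\mathbb E_\nu\Phi(M_1)-u(0,S_0)\\
&=\tfrac12\,\mathbb E_\nu\int_0^1\Gamma(t,M_t)\Big[\big(1+\tfrac\varepsilon h\gamma f'(Y)\big)^2\varsigma(S_t)^2-\varsigma(M_t)^2\Big]dt\\
&=\frac\varepsilon h\,\mathbb E_\nu\int\gamma^4f'(Y)\,d\langle S\rangle+O(\varepsilon)=\frac{\sqrt\varepsilon}{h_0}\big(A^\theta+o(1)\big).
\end{aligned}
$$
Here we used that $\sup_x|\Gamma(t,x)|$ is integrable in $t$ and that $\Gamma$ is Lipschitz in $x$ for $t\le1-\theta$. Let $h_0^4\downarrow3A^\theta/(8\tau)$, and then let $\theta\to0$. ∎

### C.3 Estimates for Algorithm 1

From now on, $\iota$ and $\theta$ are fixed, $h\to0$ and $Th^2\to\infty$. Thus $n\to\infty$, $\lambda\sim h^2/a^2$ and $\lambda'\sim\sqrt\theta\,h^2$. Constants $C$ do not depend on $h$, $T$, the path or the attack. Constants $C_0$ are also independent of $\iota$ and $\theta$. Put
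$$J=(1+\iota)(I+\iota).$$

The hedge is regular and has linear growth, by (7) and Lemma C.1. Split its loss as
$$L_\delta(x)=u(0,x_0)-u(0,S_0)+L^{\rm b}(x)+L^{\rm f}(x).$$
The *block loss* is $L^{\rm b}(x)=u(t_N,x_{Nn})-u(0,x_0)-\sum_{j<Nn}\delta_j(x_{j+1}-x_j)$, and the *final loss* $L^{\rm f}$ is the corresponding expression on $[t_N,1]$.

With coefficients evaluated at the start of each block, define
$$\omega_k=\frac{\max_{0\le j\le n}|x_{kn+j}-x_{kn}|}{\sqrt\lambda},\qquad K(x)=1+\lambda\sum_{k<N}\omega_k^2,$$
$$\Lambda(x)=\sqrt\lambda\sum_{k<N}\sum_i\varsigma|\Gamma|\chi_i\,\|\nabla Q^i(w^k)\|_1.$$
Lemma C.1 implies $h\Lambda\le CK$.

**Lemma C.3 (Pathwise bounds).** *For all $x,v$, with $e=\|v\|$,*
$$|L^{\rm b}(x+v)|\le C\big(K(x)+e^2/\lambda\big). \tag{12}$$
*If $e\le\sqrt\lambda$, then*
$$|L^{\rm b}(x+v)-L^{\rm b}(x)|\le e\Lambda(x)+CK(x)\big(e+e^2/\lambda\big). \tag{13}$$

*Proof.* Let $\xi,\xi'$ be the prices at the two ends of block $k$, and let $D=\xi'-\xi$. By the pricing equation, the loss on this block equals
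$$d_k=\lambda\sum_i\varsigma^2\Gamma\chi_i\big(Q^i(w^k)-\tfrac12\big)+R_k, \tag{14}$$
where
$$R_k=u(t_{k+1},\xi')-u(t_k,\xi)-\Delta D-\tfrac12\Gamma D^2-\lambda u_t(t_k,\xi).$$
By Taylor's formula, $R_k$ and its partial derivatives in $\xi$ and $\xi'$ are bounded by $C(\lambda+D^2)$. Together with Lemma C.1, this gives
$$|d_k|\le C\lambda(1+\omega_k^2). \tag{15}$$
A perturbation increases $\omega_k$ by at most $2e/\sqrt\lambda$, which proves (12).

Now let $e\le\sqrt\lambda$. The changes in $R_k$, in the coefficients $\varsigma^2\Gamma\chi_i$, and in the normalizing factor $\varsigma$ inside $w^k$ each contribute at most $Ce\lambda(1+\omega_k^2)$ to (14). Since $Q^i$ is translation invariant, what remains is a shift of its argument of norm at most $e/(\varsigma\sqrt\lambda)$. By Lemma C.1, this shift changes $Q^i$ by at most
$$\|\nabla Q^i(w^k)\|_1\frac e{\varsigma\sqrt\lambda}+C(1+\omega_k)\frac{e^2}\lambda.$$
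Summing over $k$ and $i$ proves (13). ∎

**Lemma C.4 (Behavior under the reference law).** *Evaluate all quantities at $X$, and let $\mathsf V=h^{-2}\sum_k\mathbb E[d_k^2\mid\mathcal F_{t_k}]$.*

*(a) $\mathsf V\le C$, and both $(\mathsf V-J/3)_+$ and $(h\Lambda-J/2)_+$ tend to zero in probability.*

*(b) $K$ is bounded in every $L^q$, and there is a constant $B$ such that $\sup_{\nu\in\mathcal N}\mathbb E_\nu(K-B)_+\le Ch^2$.*

*(c) $L^{\rm b}/h$ is tame. For each $\kappa>0$, uniformly in $\nu\in\mathcal N$,*
$$\mathbb E_\nu[L^{\rm b}/h]\le\frac\tau\kappa+\frac\kappa6\,\mathbb E_\nu J+o(1).$$

*Proof.* Since $\varsigma$ is bounded, there is $c_0>0$ with
$$\mathbb E[\exp(c_0\omega_k^2)\mid\mathcal F_{t_k}]\le2. \tag{16}$$

(a) The bound on $\mathsf V$ follows from (15) and (16). By the Burkholder–Davis–Gundy inequality, $w^k$ differs from the Gaussian walk $((W_{t_k+j/T}-W_{t_k})/\sqrt\lambda)_j$ by $O(\sqrt\lambda)$ in maximum norm, in every conditional moment. By Lemma C.1, the estimates of Theorem 4.2 therefore hold conditionally on $\mathcal F_{t_k}$, up to a uniform $o(1)$.

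Taylor's formula also gives $|R_k|\le C(|D|^3+\lambda|D|+\lambda^2)$. Use Jensen's inequality over $i$ in (14), followed by (3). With $G_k=(1+\iota)(\varsigma^2|\Gamma|^{4/3}+\iota)$ evaluated at $(t_k,S_{t_k})$, we find
$$\mathbb E[d_k^2\mid\mathcal F_{t_k}]\le\lambda^2a^2\Big(\frac{G_k}3+o(1)\Big),$$
$$a\,\mathbb E\Big[\sum_i\varsigma|\Gamma|\chi_i\|\nabla Q^i(w^k)\|_1\,\Big|\,\mathcal F_{t_k}\Big]\le\frac{G_k}2+o(1).$$
The Riemann sums $\lambda\sum_kG_k$ converge almost surely to a limit that is at most $J$. By orthogonality of martingale differences, $h\Lambda$ differs from the sum of its conditional means by $O(\sqrt\lambda)$ in $L^2$. Since $h^2\sim a^2\lambda$, this proves (a).

(b) The moment bounds follow from (16) and Minkowski's inequality. Iterating (16) gives $\mathbb E\exp(c_0(K-B)/\lambda)\le1$ for $B=1+(\log2)/c_0$. Hence $\mathbb E\exp(c_0(K-B)_+/\lambda)\le2$, and (4) applies.

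(c) The $d_k$ are martingale differences with $|d_k|/h\le Ch(1+\omega_k^2)$. For fixed $\kappa\in\mathbb R$ and small $h$, Taylor's formula and (16) give
$$\log\mathbb E[\exp(\kappa d_k/h)\mid\mathcal F_{t_k}]\le\frac{\kappa^2}{2h^2}\,\mathbb E[d_k^2\mid\mathcal F_{t_k}]+C_\kappa h^3.$$
There are $O(h^{-2})$ blocks, so $\mathbb E\exp(\kappa L^{\rm b}/h-\kappa^2\mathsf V/2)\le1+o(1)$. As $\mathsf V$ is bounded, $L^{\rm b}/h$ is tame. By (4),
$$\mathbb E_\nu[L^{\rm b}/h]\le\tau/\kappa+\tfrac\kappa2\,\mathbb E_\nu\mathsf V+o(1).$$
Part (a) and Lemma B.1(a) complete the proof. ∎

**Lemma C.5 (The final interval).** *For small $h$,*
$$\|L^{\rm f}(X)\|_{L^2(\mathbb P)}+\sup_{\nu\in\mathcal N}\mathbb E_\nu|L^{\rm f}(X)|\le C_0\theta^{1/4}h.$$
*Moreover, for all $x,v$, with $e=\|v\|$,*
$$|L^{\rm f}(x+v)-L^{\rm f}(x)|\le e\Lambda'(x)+Ce^2/h^2,$$
*where $\Lambda'(X)$ has sub-Gaussian norm at most $C_0\theta^{1/4}/h$.*

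*Proof.* Let $t_N=r_0<\dots<r_{N'}=1$ be the reset dates together with maturity. Write $\underline t$ for the last reset date before $t$. Then $L^{\rm f}(X)=\int_{t_N}^1(\Delta_t-\Delta_{\underline t})\,dS_t$.

Since $\Delta$ is bounded, Itô's formula for $\Delta^2$ and (11) show that $\mathbb E[\int_\varrho^1\Gamma_t^2dt\mid\mathcal F_\varrho]\le C_0$ for every stopping time $\varrho$. For $t\in[r_k,r_{k+1})$, (11) also gives
$$\mathbb E[(\Delta_t-\Delta_{r_k})^2\mid\mathcal F_{r_k}]\le C_0\,\mathbb E\Big[\int_{r_k}^{r_{k+1}}\Gamma_s^2ds\,\Big|\,\mathcal F_{r_k}\Big].$$
Sum over the intervals after $\varrho$, and use the boundedness of $\Delta$ on the interval containing $\varrho$. The conditional expectation of the remaining quadratic variation is then at most $C_0\lambda'$. The John–Nirenberg inequality and (4) prove the first assertion.

For the second, let $g_k=(1-r_k)^{-1/2}$ for $k<N'$. Then $g_k\le(\lambda')^{-1/2}$ and $\sum_kg_k\le C_0\sqrt\theta/\lambda'$. Let $D_k$ be the increment of $x$ over $[r_k,r_{k+1}]$. By Assumption 2.1, the perturbation changes the position at $r_k$ by at most $C_0g_ke$. For $k\ge1$, the unperturbed trade at $r_k$ has size at most $C_0(g_{k-1}|D_{k-1}|+g_k^2\lambda')$. Summation by parts gives the stated bound with
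$$\Lambda'=C_0\Big(1+\sum_{k<N'}g_k\big(|D_k|+\sqrt{\lambda'}\big)\Big).$$
Under $\mathbb P$, each $D_k$ has sub-Gaussian norm at most $C_0\sqrt{\lambda'}$. The triangle inequality bounds that of $\Lambda'$ by $C_0(1+\sqrt{\theta/\lambda'})$, as required. ∎

### C.4 Upper Bounds

**Proof of Theorem 3.2(ii).** Under $\mathbb P$, the block loss and the final loss are centered and orthogonal. Lemmas C.4(a) and C.5 give
$$\sigma(\delta)^2\le h^2\big(\mathbb EJ/3+C_0\sqrt\theta+o(1)\big).$$
Letting $e\to0$ in (13) and in Lemma C.5 yields $\|\nabla L_\delta\|_1\le\Lambda+CK+\Lambda'$. Since $h\Lambda\le CK$ has bounded moments of all orders, Lemma C.4 implies
$$h\,\Upsilon_q(\delta)\le\tfrac12\|J\|_{L^q(\mathbb P)}+C_0\theta^{1/4}+o(1).$$
Take $h=s(\mathbb EJ/3+C_0\sqrt\theta+\iota)^{-1/2}$, so that $\sigma(\delta)\le s$ eventually. Pass to the limit, and then let $\iota,\theta\to0$. ∎

For fixed $\tau$, the adversary can also shift weight toward paths on which $I$ is large. The next lemma allows us to hedge this exposure. A *simple gain* is a finite sum
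$$\mathcal G=\sum_l\mathsf g_l(S_{s_0},\dots,S_{s_l})(S_{s_{l+1}}-S_{s_l})$$
with deterministic increasing dates $s_l$ and bounded Lipschitz functions $\mathsf g_l$.

**Lemma C.6 (Hedging a bounded exposure).** *If $\Psi$ is bounded and $\mathbb E\Psi=0$, then there is a simple gain with $\sup_{\nu\in\mathcal N}\mathbb E_\nu[\Psi-\mathcal G]\le\iota$.*

*Proof.* The densities of the measures in $\mathcal N$ form a convex, closed and uniformly integrable subset of $L^1(\mathbb P)$, which is therefore weakly compact. Simple gains form a vector space and are sub-Gaussian. By Lemma B.1(b) and truncation, the map $\nu\mapsto\mathbb E_\nu[\Psi-\mathcal G]$ is weakly continuous on $\mathcal N$.

The minimax theorem (Sion, 1958) allows infimum and supremum to be exchanged for a separately continuous biaffine function on two convex sets, one of which is compact. Hence
$$\inf_{\mathcal G}\sup_{\nu\in\mathcal N}\mathbb E_\nu[\Psi-\mathcal G]=\sup_{\nu\in\mathcal N}\inf_{\mathcal G}\mathbb E_\nu[\Psi-\mathcal G].$$
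The inner infimum on the right is $-\infty$ unless $S$ is a $\nu$-martingale. In that case $W=\int dS/\varsigma(S)$ is a $\nu$-Brownian motion by Lévy's theorem, so $\nu=\mathbb P$. The common value is therefore zero. ∎

**Proof of Theorem 3.3(ii).** Fix $h_0>0$ and let $h=h_0\sqrt\varepsilon$. Write $\|J\|_q$ for the norm under $\mathbb P$, and set
$$\kappa=\sqrt{\frac{6\tau}{\mathbb EJ}},\qquad\Psi=\frac\kappa6(J-\mathbb EJ)+\frac{J^q-\mathbb EJ^q}{2h_0^2\,q\,\|J\|_q^{q-1}}.$$
Choose $\mathcal G$ by Lemma C.6, and round its dates down to the trading grid to obtain a function $\mathcal G_T(x)$. Then $\mathcal G_T(X)$ is tame and converges to $\mathcal G$ in probability. Also,
$$|\mathcal G_T(x+v)-\mathcal G_T(x)|\le C\|v\|(1+\|x\|).$$
Let $\delta$ be the hedge of Algorithm 1 plus the positions that generate the gain $h\mathcal G_T$. All estimates below are uniform over attacks $(\nu,v)$ as in Appendix B.1.

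*Pathwise decomposition.* The variable $\bar\Lambda=h\Lambda\mathbf 1_{K\le2B}$ is bounded. If $K\le2B$ and $e\le\sqrt\lambda$, we use (13). Otherwise $K\le2(K-B)_++2Be^2/\lambda$, and we apply (12) to both $X$ and $X+v$. In either case
$$L_\delta(X+v)\le hZ+\mathrm{Err},$$
where
$$Z=\frac{L^{\rm b}(X)}h-\mathcal G_T(X)+\frac e{h^2}\bar\Lambda,$$
$$\mathrm{Err}=|L^{\rm f}(X)|+e\Lambda'+C\Big(e(1+\|X\|)+\frac{e^2}{h^2}+(K-B)_+\Big).$$
Since $p\ge2$, we have $\mathbb E_\nu e^2\le\varepsilon^2=h^4/h_0^4$. Lemmas C.4(b) and C.5 and the Cauchy–Schwarz inequality give
$$\mathbb E_\nu\,\mathrm{Err}\le C_0\theta^{1/4}(1+h_0^{-2})\,h+O(h^2). \tag{17}$$

*The leading term.* Hölder's inequality and Lemmas C.4(a) and B.1(a) yield
$$\mathbb E_\nu\Big[\frac e{h^2}\bar\Lambda\Big]\le\frac{(\mathbb E_\nu J^q)^{1/q}}{2h_0^2}+o(1).$$
Bound the concave function $y\mapsto y^{1/q}$ by its tangent at $\mathbb EJ^q$, and add the estimate of Lemma C.4(c). The choice of $\kappa$ and $\Psi$ gives
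$$\mathbb E_\nu Z\le\sqrt{\tfrac23\tau\,\mathbb EJ}+\frac{\|J\|_q}{2h_0^2}+\mathbb E_\nu[\Psi-\mathcal G]+o(1), \tag{18}$$
and the third term is at most $\iota$.

*The risk functional.* The first two terms of $Z$ are tame, and the third is bounded in $L^2$ over all attacks. By Lemma B.1(b), $\mathbb E_\nu|Z|=O(1)$ and
$$\lim_{R\to\infty}\limsup_{h\to0}\ \sup_{(\nu,v)}\mathbb E_\nu(|Z|-R)_+=0. \tag{19}$$
Take $m=0$. Since $\ell$ is nondecreasing and Lipschitz,
$$\mathbb E_\nu\,\ell\big(L_\delta(X+v)\big)\le\mathbb E_\nu\,\ell(hZ)+\operatorname{Lip}(\ell)\,\mathbb E_\nu\,\mathrm{Err}=O(h).$$
This proves the first assertion.

If $\ell$ is differentiable at $0$, then $\ell'(0)=1$, and
$$|\ell(hZ)-hZ|\le\sup_{|y|\le hR}|\ell(y)-y|+Ch(|Z|-R)_+.$$
By (19), $\mathbb E_\nu\ell(hZ)=h\,\mathbb E_\nu Z+o(h)$. Combine (17) and (18), and let $\iota,\theta\to0$:
$$\limsup\frac{V_T(\varepsilon,\tau)}{\sqrt\varepsilon}\le h_0\sqrt{\tfrac23\tau A}+\frac{A_q}{2h_0}.$$
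The minimum over $h_0$ is $(\frac83AA_q^2\tau)^{1/4}$. ∎

**Proof of Corollary 3.4.** For every fixed $\iota\in(0,1)$, monotonicity in the budgets gives
$$0\le V_T(\varepsilon,0)\le V_T(\varepsilon,\iota\tau),\qquad0\le V_T(0,\tau)\le V_T(\iota\varepsilon,\tau).$$
By Theorem 3.3, the upper limit of the ratio is at most $(A_q/A)^{1/2}(\iota^{1/4}+\iota^{1/2})$. Let $\iota\to0$. ∎
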